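\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\smallskip\noindent{\bf Proof.}}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf\boldmath #1.}}
\newcommand{\blob}{\par\smallskip\noindent$\hspace*{1.8ex}\bullet\;\;$}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cK}{{\cal K}}
\newcommand{\stay}{\text{\rm stay}}
\newcommand{\go}{\text{\rm go}}

\begin{document}

\title{\vspace{-4ex}\bf\Large\hrule height5pt\vskip 4mm
The Exponential Price of Counting Beyond MDPs
\vskip 4mm\hrule height2pt}
\author{Claude}
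\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a map from histories to states preserves the optimal Q-values, then a
reinforcement learning problem can be solved through a small surrogate MDP,
even when the reduced process is not Markov. The obvious way to learn is then
to count transitions and pass the counts to an algorithm for MDPs. We prove
that this is exponentially inefficient. Take any agent that uses its data only
through the counts, and that is PAC on MDPs also when it is given data
collected by others. For some Q-value preserving map with $S$ states and two
actions, this agent, starting without data, takes $(1+\ell/S)^{\Omega(S)}$
$\eps$-suboptimal actions with probability at least $1/4$, where
$\ell=\ln(1/\eps)/(1-\g)$. The bound is information-theoretic and covers every
exploration rule. It is tight up to the constant in the exponent and a
polynomial factor. An agent that reads the same transitions in their temporal
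order takes only polynomially many such actions. We also show that UCRL2, whose
analysis was expected to extend to this setting, has linear regret on a
deterministic example with three states.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}\label{sec:intro}

Most of the theory of Reinforcement Learning (RL) concerns finite Markov
Decision Processes (MDPs). In applications the state is a lossy summary
$s=\phi(h)$ of the history $h$, and the process of states is rarely Markov.
Hutter \cite{Hut14} showed that for {\em planning} this need not matter.
If the optimal values $Q^*(h,a)$ depend on $h$ only through $\phi(h)$, then
averaging the dynamics over the histories of each state gives a {\em surrogate}
MDP whose solution solves the original problem. Moreover, every environment
has an approximate map of this kind with a uniformly bounded number of states;
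see \cite{MH21a,MH21b} for smaller bounds.

For {\em learning}, \cite[Secs.~7--8]{Hut14} proposes to estimate the surrogate
by transition frequencies and to use existing MDP algorithms. It proves that
the frequencies converge under weak conditions, and argues that the analysis
of UCRL2 \cite{JOA10} should survive once Hoeffding's inequality is replaced by
Azuma's. The proposal is natural. In an MDP the table of transition counts is a
sufficient statistic, and model-based RL and learning from a shuffled replay
buffer both rest on this fact. We ask how much is lost by keeping only the
table when the reduced process is not Markov.

The loss is exponential, and we determine its order. Let $S$ be the number of
states, $\g$ the discount factor, and $\ell:=\ln(1/\eps)/(1-\g)$. Count the
actions that are more than $\eps$ worse than optimal, in the worst case over
$Q^*$-preserving maps with two actions. Among agents that can learn MDPs
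off-policy (Section~\ref{sec:setup}), the best achievable numbers are as follows,
up to polynomial factors and for small $\eps$:
\begin{center}
\begin{tabular}{l|l|l}
the agent sees & suboptimal actions & \\ \hline
the table of counts & $(1+\ell/S)^{\Theta(S)}$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
the ordered transitions & polynomial & Theorem~\ref{thm:order}
\end{tabular}
\end{center}
The first entry is at least exponential in $\min\{S,\ell\}$. The lower bound is
our main result. It assumes nothing about optimism, planning, or computation.
The matching agent simply tries every action in every state exponentially
often. In the worst case, then, directed exploration based on the counts can
improve only the constant in the exponent.

The obstacle is not the concentration of the estimates. Each row of the table
averages over its own period of time, and a planner joins rows from different
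periods into routes that never existed. We build an environment in which each
level of a staircase multiplies the apparent evidence for such a route. Its
table could equally have been sampled from a true MDP in which the route
exists and is worth taking.

\paradot{Related work}
Maps that preserve $Q^*$ are called $Q^*$-irrelevant in \cite{LWL06}.
Q-learning converges for them \cite{MH18}, and a variant converges under a
weaker condition \cite{EVM26}. Polynomial guarantees are known for delayed and
for optimistic Q-learning \cite{Li09,DVZ19,DVZ22}. So polynomial learnability
is not new; Theorem~\ref{thm:order} is included to have both sides of the
separation under the same definition. On the model-based side, \cite{SLCO23}
uses Azuma's inequality to extend R-max to maps that approximately preserve
the transition probabilities, which is the nearly Markov case.

Two earlier observations point in our direction. Q-learning with step size
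$1/n$ can be exponentially slow \cite{EM03}, and \cite{DVZ19} warn against
uniform averaging for this reason. That is a defect of one algorithm, and in
MDPs it disappears if one plans in the estimated model. In offline policy
evaluation, \cite{JRSW24} show that the concentrability coefficient of an
aggregated model can be exponentially larger than the true one. Our
construction has a similar mismatch between counts and apparent reachability,
but must produce it online, against an agent that chooses its own data, in a
problem that is easy for other agents. Finally, \cite{SJK19} prove an
exponential advantage of model-based over model-free RL in a different setting.
We know of no earlier exponential lower bound for count-based agents as a class.

\paradot{Contents}
Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:ucrl} shows
the effect in its simplest form, for UCRL2. Section~\ref{sec:stair} constructs
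the staircase, and Section~\ref{sec:lower} derives the lower bound.
Sections~\ref{sec:upper} and~\ref{sec:order} contain the two upper bounds, and
Section~\ref{sec:disc} lists open questions. Appendix~\ref{app:not} collects
the symbols. Theorems~\ref{thm:ucrl} and~\ref{thm:order} stand alone, and the
other results depend on each other as follows:
\[
\left.\begin{array}{l}
\text{Lemma~\ref{lem:twin} [twin]}\\
\text{Lemma~\ref{lem:growth} [growth]}\\
\text{Lemma~\ref{lem:same} [same table]}
\end{array}\right\}\to
\fbox{Thm.~\ref{thm:lower}}\to\fbox{Cor.~\ref{cor:tight}}
\leftarrow\fbox{Thm.~\ref{thm:upper}}
\]

\section{Exact Reductions and Counting Agents}\label{sec:setup}

\paradot{Environments}
We use the framework of \cite{Hut14}. After the history
$h_t=o_1r_1a_1\ldots o_tr_t$ the agent takes an action $a_t\in\cA$. The
environment returns an observation and a reward in $[0,1]$ with probability
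$P(o_{t+1}r_{t+1}|h_ta_t)$. The dependence on $h_t$ is arbitrary. With
$H:=1/(1-\g)$, the optimal discounted values $V^*(h)$ and $Q^*(h,a)$ lie in
$[0,H]$. Throughout, $\eps,\delta\in(0,1)$. Step $t$ is a {\em mistake} if
\[
  \Delta_t~:=~V^*(h_t)-Q^*(h_t,a_t)~>~\eps .
\]

\paradot{Exact reductions}
A map $\phi$ from histories to a finite set $\cS$ is {\em exact} if $Q^*(h,a)$
depends on $h$ only through $\phi(h)$. We then write $Q^*(s,a)$ and $V^*(s)$.
For $s_t:=\phi(h_t)$ the Bellman equation becomes
\begin{equation}\label{eq:bell}
  \E[\,r_{t+1}+\g V^*(s_{t+1})\mid h_ta_t\,]~=~Q^*(s_t,a_t).
\end{equation}
The law of $s_{t+1}$ may still depend on all of $h_t$. An MDP $p$ on $\cS$,
with values $v^*$ and $q^*$, is a special case. Let $S:=|\cS|$ and $A:=|\cA|$.

\paradot{Counting agents}
An {\em agent} maps a list of transitions $(s,a,r',s')$ and a current state to a
distribution over actions. It may depend on $\cS,\cA,\g,\eps,\delta$. The
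{\em table} of a list records how often each transition occurs in it, written
$n(sas'r')$. Omitted arguments are summed over. The frequency estimate of the
surrogate MDP is $\hat p(s'r'|sa):=n(sas'r')/n(sa)$.

A {\em counting agent} is one that depends on the list only through its table.
Examples are planning in $\hat p$ with any count-dependent bonus or exploration
rule, fitted Q-iteration rerun on the whole replay buffer, and any rule based
on the current Bayesian posterior over MDPs.

\paradot{Off-policy PAC}
A {\em collector} for an MDP $p$ repeatedly chooses a pair $(s,a)$ and receives
a fresh draw from $p(\cdot|sa)$. It may be adaptive and randomized. When it
stops, it names a state and hands over the list of {\em all} its draws. The
agent starts in that state and appends its own transitions to the list. This is
a standard model of offline data; cf.\ the compliance condition of \cite{JYW21}.

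An agent is {\em off-policy PAC} if there is a function $N(\tau)=o(\tau)$ such
that, for every MDP on $\cS,\cA$ and every collector with at most $\tau$ draws,
the agent makes at most $N(\tau)$ mistakes with probability at least $1-\delta$.

This condition concerns true MDPs only, and $N$ may depend arbitrarily on
$S,A,\g,\eps,\delta$. It asks that honest data from the MDP do not stop the
agent from learning.

\paradot{Flat environments}
Our hard instances have a simple form. The observations are the states, $\phi$
returns the last observation, and the reward is a fixed function $r(s,a)$ with
$\max_ar(s,a)=\frac12$ for all $s$. We call such environments {\em flat}.
However the next state is generated,
\[
  V^*(h)=H/2\qquad\text{and}\qquad Q^*(h,a)=r(\phi(h),a)+\g H/2 .
\]
Hence $\phi$ is exact for every $\g$, and it is optimal to maximize the
immediate reward.

\paradot{Concentration}
If $X_1,X_2,\ldots\in[0,1]$ have means $\mu_1,\mu_2,\ldots$ conditional on the
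past, the Azuma--Hoeffding inequality states that
\begin{equation}\label{eq:azuma}
  \textstyle\Pr\big[\,|\frac1n\sum_{i\le n}(X_i-\mu_i)|>\beta\,\big]~\le~2e^{-2n\beta^2}.
\end{equation}
We apply it to subsequences of transitions that are selected before their
outcome is seen, padded with zeros if they are finite.

\section{UCRL2 Beyond MDPs}\label{sec:ucrl}

UCRL2 keeps its policy fixed during an episode, so strictly it is not a
counting agent. It fails for a reason that also drives the general lower bound.

\paradot{Example}
Let $\lambda:=200$ and $D:=4\lambda$. The states are $z,y_0,y_1$, and the agent
starts at $z$. Action stay pays $\frac12$ and leaves the state unchanged. Action
go pays $\frac12-\frac1D$ and leads from $y_0$ and $y_1$ to $z$. The uses of go
at $z$ are divided into phases $j=0,1,2,\ldots$\ Phase $j$ contains $\lambda^j$
of them, all leading to $y_{j\bmod2}$. It lasts from its first go at $z$ until
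just before the first one of the next phase.

The environment is flat and deterministic, so the frequency estimate has no
sampling error. From phase 2 on, $\hat p(y_i|z,\go)\ge1/(2\lambda)$ for both $i$.
Under $\hat p$, repeated use of go therefore reaches any state from any other
in at most $D$ expected steps. The surrogate has bounded diameter, although
one of its states is in fact unreachable throughout each phase.\hfill$\diamondsuit$

\begin{theorem}[UCRL2]\label{thm:ucrl}
In the example, for every confidence parameter $\delta$, UCRL2 plays go in
$T-o(T)$ of the first $T$ steps. Its regret is $T/800-o(T)$.
\end{theorem}

\begin{proof}
We recall what is needed from \cite{JOA10}, for three states and two actions.
Consider an episode starting at time $t$, and let
$\kappa(n):=\sqrt{3.5\ln(12t/\delta)/\max\{1,n\}}$. For a pair with count $n$,
the optimistic reward $\tilde r$ is the empirical reward plus $\kappa(n)$;
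truncation at 1 makes no difference below. A transition law is plausible if its
$L_1$-distance from the empirical one is at most
$\sqrt{42\ln(4t/\delta)/\max\{1,n\}}\le4\kappa(n)$. Extended value iteration
stops with a function $\psi$ and a number $G$ such that
\begin{equation}\label{eq:evi}
  \textstyle\tilde r(s,a)+\sum_{s'}\tilde p(s')\psi(s')-\psi(s)~\le~\frac12+G
\end{equation}
for all $s,a$ and plausible $\tilde p$. For the chosen action and some plausible
$\tilde p$, the left side is at least $\frac12+G-1/\sqrt t$. Every episode is
finite, and during it a count $n$ grows by at most $\max\{1,n\}$.

Let $n_0:=\min_sn(s,\stay)$. The self-loop is always plausible for stay, so
\eqref{eq:evi} gives $G\ge\min\{\frac12,\kappa(n_0)\}$. Call the episode
{\em connected} if go has plausible laws under which all expected hitting times
are at most $D$. Summing \eqref{eq:evi} along this chain, from a minimizer of
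$\psi$ to a maximizer, then gives $\max\psi-\min\psi\le D(G+\frac1D)$.

Suppose a connected episode chooses stay at $s$, and that $n:=n(s,\stay)$ is at
least $56D^2\ln(12t/\delta)$. Then $\kappa(n)\le1/(4D)$, and
\[
  G-1/\sqrt t~\le~\kappa(n)+2\kappa(n)(DG+1)~\le~3\kappa(n)+G/2 .
\]
Since $1/\sqrt t\le\kappa(n)$, we get $G\le8\kappa(n)<\frac12$. Hence
$\kappa(n_0)\le8\kappa(n)$, that is, $n\le64\max\{1,n_0\}$. So if all but finitely
many episodes are connected, the counts at every time $t$ satisfy
\begin{equation}\label{eq:stays}
  \max_sn(s,\stay)~\le~128\min_sn(s,\stay)+O(\ln t).
\end{equation}

If go were played only finitely often, every law would eventually be plausible
for it, and \eqref{eq:stays} would hold. But one stay count would grow linearly
and the others would be bounded, a contradiction. So every phase ends. All
episodes that start in phase 2 or later are connected, and \eqref{eq:stays} holds.

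Let $M_j$ be the largest stay count at the end of phase $j$. One state is not
visited during that phase, and the phase ends after at most $4\lambda^j+3M_j$
steps in total. Thus $M_j\le128M_{j-1}+O(\ln(4\lambda^j+3M_j))$, which implies
$M_j=O(130^j)$. At any time in phase $j\ge1$ there have been at most $3M_j$
stays and at least $200^{j-1}$ uses of go.
\end{proof}

\paradot{Discussion}
The example exploits that UCRL2 never loses interest in its least sampled
action. An agent that first samples every action sufficiently often is not
misled by it. To defeat all counting agents, we have to leave one state almost
unexplored while collecting exponentially strong evidence that it can be reached.

\section{A Staircase and its Markov Twin}\label{sec:stair}

We define a family of MDPs, and then a flat environment that produces the same
tables. Let $\cA=\{0,1\}$. The parameters are an integer $k\ge1$, a number
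$\rho\ge2^{20}$, a small $\eta>0$, bits $b=(b_1,\ldots,b_k)$, and
$u\in[\frac12,1]$. We also fix $c_0:=1000$ and $\xi:=1/2000$. No attempt is made
to optimize constants.

\paradot{The twin $p_{b,u}$}
There are $3k+4$ states: a treasure $\oplus$, a bottom state $x$, a gate $g$, a
state $z_0$, and $y_i,w_i^0,w_i^1$ for $1\le i\le k$. We abbreviate
$z_i:=w_i^{b_i}$ and $z_{-1}:=x$. With $1\le i\le k$, the MDP is:
\begin{center}\small
\begin{tabular}{l|l|l|l}
state & action & reward & next state\\ \hline
$\oplus$ & any & $1$ & $\oplus$\\
$x$ & any & $1/2$ & $\oplus$ with probability $\xi$, else $z_0$\\
$y_i$ & $a$ & $1/2$ & $w_i^a$\\
$z_0,w_i^0,w_i^1$ & 1 (stall) & $1/2-2\eps$ & unchanged\\
$w_i^{1-b_i}$ & 0 (go) & $1/2$ & $z_{i-1}$\\
$z_{i-1}$ & 0 (go) & $1/2$ & $z_{i-2}$ w.p.\ $2/\rho$; $w_i^0$ and $w_i^1$ w.p.\ $1/\rho$ each; else $y_i$\\
$z_k$ & 0 (go) & $1/2$ & $z_{k-1}$ w.p.\ $u$, else $g$\\
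$g$ & 0 (wait) & $1/2$ & $z_k$ w.p.\ $\eta$, else $g$\\
$g$ & 1 (jump) & $1/2-2\eps$ & $z_k$
\end{tabular}
\end{center}
A transition from $z_j$ to $z_{j-1}$ is called a {\em descent}.

\paradot{The staircase $P_b$}
This environment has the same states and rewards, except that $\oplus$ pays
$\frac12$. The state $x$ always leads to $z_0$. All other transitions are as in
the twin, except for go at $z_0,\ldots,z_k$. For these pairs the outcomes are
{\em sorted}, so that all descents come first. The run starts at $z_0$ and
proceeds in stages.

{\em Stage $0$.} Go at $z_0$ descends to $x$. The stage ends on the return to
$z_0$ after the $c_0$-th descent.

{\em Stage $i=1,\ldots,k$.} The stage starts at $z_{i-1}$, from which there have
been $c_{i-1}$ descents. The environment privately draws outcomes from the
twin's law for $(z_{i-1},\go)$ until it has drawn $c_{i-1}$ descents. It deletes
the descents, and is left with $Y_i$ copies of $y_i$ and $D_i^a$ copies of
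$w_i^a$ for $a=0,1$. These serve as the next outcomes of go at $z_{i-1}$: first all
$y_i$, then all $w_i^{1-b_i}$, then all $w_i^{b_i}$. During the stage, go leads
from both $w_i^0$ and $w_i^1$ to $z_{i-1}$. The stage ends as soon as the last
outcome has been served, so it ends at $z_i$. If the agent chose action $a$ at
$y_i$ exactly $X_i^a$ times, the number of descents from $z_i$ is
\begin{equation}\label{eq:ci}
  c_i~:=~X_i^{b_i}+D_i^{b_i}-1 .
\end{equation}

{\em Final stage.} Go at $z_k$ always leads to $g$. This stage lasts forever.

There are two degenerate cases. If $D_i^0=0$ or $D_i^1=0$, the run is
{\em spoiled}: the state never changes again, and $c_i=\ldots=c_k:=0$. If one of
the stages $0,\ldots,k$ never ends because the agent stalls forever, all $c_j$
not yet defined are set to $\infty$.

Integrating out the private draws gives a kernel $P_b(o'r'|ha)$. On impossible
histories we keep the rewards and leave the state unchanged. So $P_b$ is flat,
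and its mistakes are exactly the stalls and the jumps. It does not depend on $u$.

\paradot{Three lemmas}
In the staircase it is optimal to wait at the gate. The first lemma shows that
in the twin it is not, because the bottom can be reached quickly.

\begin{lemma}[twin]\label{lem:twin}
If $\xi\g^{7\rho k}\ge8\eps$ and $\eta H<\eps$, then waiting at $g$ is a mistake
in $p_{b,u}$, for all $b$ and $u\in[\frac12,1]$.
\end{lemma}

\begin{proof}
Consider the policy that jumps at $g$, takes action $1-b_i$ at $y_i$, and takes
action 0 elsewhere. From $z_j$ it reaches the set $\{z_{-1},\ldots,z_k\}$ again
within three steps. For $0\le j<k$ the index then has decreased with
probability $2/\rho$ and increased with probability $1/\rho$. For $j=k$ it has
decreased with probability $u$ and has not increased. The drift is at most
$-1/\rho$ per round. By optional stopping, $x$ is reached from $z_k$ in at most
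$3\rho(k+1)$ expected steps.

All rewards are at least $\frac12-2\eps$, and the treasure pays 1. Jensen's
inequality and $3\rho(k+1)+2\le7\rho k$ give
\[
  v^*(g)~\ge~H\big(\tfrac12-2\eps+\tfrac12\xi\g^{3\rho(k+1)+2}\big)~\ge~H(\tfrac12+2\eps).
\]
Also $q^*(g,\text{wait})\le\frac12+\g v^*(g)+\eta H$. Hence
$v^*(g)-q^*(g,\text{wait})\ge2\eps-\eta H>\eps$.
\end{proof}

The second lemma shows that no agent can keep the counts small. Whichever
branch it prefers at $y_i$, that branch becomes the next step of the staircase
with probability $\frac12$.

\begin{lemma}[growth]\label{lem:growth}
For every agent there is a $b$, not depending on $\eta$, such that
$c_k\ge c_0\rho^{k/8}$ holds in $P_b$ with probability at least $\frac13$.
\end{lemma}

\begin{proof}
The parameter $\eta$ plays no role before the final stage. It suffices to prove
the bound for uniformly random $b$.

{\em (a) The private draws are typical.} Given $c:=c_{i-1}\in[1,\infty)$, each
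$D_i^a$ is a sum of $c$ independent geometric variables with mean $\frac12$ and
variance $\frac34$. The same holds for $Y_i$, with mean $\mu:=(\rho-4)/2$ and
variance $\mu(1+\mu)$. Call stage $i$ {\em typical} if $D_i^0,D_i^1\ge c/3$ and
$Y_i\ge\mu c/2$. By Chebyshev's inequality this fails with probability at most
$(27+27+8)/c$. So the probability that some stage $i$ starts with
$c_{i-1}\ge c_0\rho^{(i-1)/8}$ and is not typical is at most
\[
  \textstyle\sum_{j\ge0}62/(c_0\rho^{j/8})~<~\frac19 .
\]

{\em (b) Many stages are lucky.} Let $\hat b_i$ be the action taken more often
at $y_i$. Put $\hat b_i:=0$ in case of a tie, or if the $Y_i$ choices are not all
made. Call stage $i$ {\em lucky} if $b_i=\hat b_i$. The law of the private draws
in stage $i$ does not depend on $b_i$, and the copies of $y_i$ are served first.
Hence $b_i$ is independent of $(b_1,\hat b_1,\ldots,b_{i-1},\hat b_{i-1},\hat b_i)$,
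and the events of being lucky are independent fair coin flips.

Let $J_i$ be the number of lucky stages among $1,\ldots,i$. Since
$\frac12(1.8+1.8^{-3})<1$, the process $1.8^{\,i-4J_i}$ is a supermartingale.
By the maximal inequality it ever reaches $1.8$ with probability at most
$\frac59$. So with probability at least $\frac49$ we have $J_i\ge i/4$ for all $i$.

{\em (c) Induction.} With probability at least $\frac49-\frac19=\frac13$, the good
event of (b) occurs and the bad event of (a) does not. Consider a typical stage
that starts with $c\ge12$. It is not spoiled. If it never ends, then
$c_k=\infty$ and we are done. Otherwise \eqref{eq:ci} gives
$c_i\ge c/3-1\ge c/4$. If the stage is also lucky, then
$c_i\ge Y_i/2\ge\rho c/16$. By induction, all stages are typical and
\[
  c_i~\ge~c_0\,4^{-i}(\rho/4)^{J_i}~\ge~c_0\,(\rho/2^{10})^{i/4}~\ge~c_0\,\rho^{i/8}.
\]
\end{proof}

The third lemma transfers behavior from the staircase to the twin. In $P_b$,
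let $T_d$ be the number of transitions up to the $d$-th arrival at $g$ from
$z_k$, with $T_d=\infty$ if there is none. The stay at $g$ that follows is the
$d$-th {\em sojourn}. For $K\ge1$, let $E_d^K$ be the event that each of the $K$
steps after this arrival is a wait at $g$. Let
\[
  \nu_{c,u}(d)~:=~\binom{c+d-1}{d}u^c(1-u)^d
\]
be the probability that, in the twin, go at $z_k$ leads to $g$ exactly $d$ times
before its $c$-th descent. Put $\nu_{c,u}:=0$ for $c\in\{0,\infty\}$.

\begin{lemma}[same table]\label{lem:same}
Fix a counting agent and $b,u,\tau,K$. There is a collector for $p_{b,u}$ with at
most $\tau$ draws after which the agent begins with $K$ waits at $g$ with
probability at least
\[
  \frac12\sum_{d\ge1}\E\big[\,\nu_{c_k,u}(d)\,\ind{T_d\le\tau}\,\ind{E_d^K}\,\big].
\]
Here the expectation refers to the agent acting in $P_b$ without initial data.
\end{lemma}

\begin{proof}
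The collector simulates the agent in $P_b$, and uses its draws from $p_{b,u}$ as
follows.
\begin{itemize}\itemsep0pt
\item[(a)] Whenever the simulation uses a pair other than $(z_j,\go)$,
$0\le j\le k$, the collector draws once from that pair and uses the outcome.
If a draw at $x$ gives $\oplus$, it gives up.
\item[(b)] Descents are simulated without drawing.
\item[(c)] At the start of stage $i\in\{1,\ldots,k\}$ it draws from $(z_{i-1},\go)$
until it has seen $c_{i-1}$ descents. It uses these as the private draws of $P_b$.
\item[(d)] At the start of the final stage it draws from $(z_k,\go)$ until it has
seen $c_k$ descents. Let $d$ be the number of other outcomes. It continues the
simulation up to $T_d$, and then hands over at $g$.
\end{itemize}
It also gives up if the run is spoiled, if $d=0$, or if it would need more than
$\tau$ draws. To give up means to hand over at an arbitrary state.

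Suppose it does not give up. Then its draws have the same table as the
simulated run up to $T_d$. This is clear for the pairs in (a). For
$(z_{i-1},\go)$, both tables contain $c_{i-1}$ descents and the outcomes served
in stage $i$. For $(z_k,\go)$, both contain $c_k$ descents and $d$ transitions to
$g$. In particular the collector needs exactly $T_d$ draws.

Generate the at most $c_0$ draws at $x$ from $c_0$ independent coins. With
probability $(1-\xi)^{c_0}\ge\frac12$ none of them gives $\oplus$. Given this, and
ignoring the cap $\tau$, the simulation has the law of a run in $P_b$. Given $c_k$,
the number $d$ has law $\nu_{c_k,u}$ and is independent of the simulated run. The
cap is respected if $T_d\le\tau$.

At the hand-over, the real agent has the same table and state as the simulated
one. It is a counting agent, and waiting has the same law in $P_b$ and $p_{b,u}$.
So the probability that it begins with $K$ waits at $g$ equals the conditional
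probability of $E_d^K$ in $P_b$. Summing over $d$ proves the claim.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We can now prove the main result. Recall that $\ell=H\ln(1/\eps)$.

\begin{theorem}[Counting is exponential]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $S\ge7$,
$A\ge2$, $\g\ge\frac12$, $\eps\le10^{-9}$, $\delta\le\frac1{200}$, and
$\ell\ge2^{25}$. For every off-policy PAC counting agent there is an environment
with an exact reduction to $S$ states in which the agent, starting without data,
makes at least
\[
  (1+\ell/S)^{cS}
\]
mistakes with probability at least $\frac14$.
\end{theorem}

\begin{proof}
Additional actions are treated as copies of action 1. Additional states are
unreachable, absorbing, and pay $\frac12$. Neither affects Section~\ref{sec:stair}.

{\em (a) Parameters.} Let
\[
  k:=\min\big\{\lfloor(S-4)/3\rfloor,\ \lfloor2^{-25}\ell\rfloor\big\}\ge1,\qquad
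  \rho:=\frac{\ell}{32k}\ge2^{20},\qquad \Lambda:=\rho^{k/8}.
\]
Since $\ln(1/\g)\le2/H$, we have $\g^{7\rho k}\ge\eps^{14/32}\ge\sqrt\eps\ge8\eps/\xi$.
Fix $b$ by Lemma~\ref{lem:growth}.

Let $T_0$ be the number of transitions before the final stage, or $\infty$ if it
is not reached. Its law does not depend on $\eta$. Choose an integer $t_0\ge1$
with $\Pr[t_0<T_0<\infty]\le0.01$, and put
\[
  \tau:=\lceil2t_0+\Lambda+100t_0/\eta\rceil,\qquad K:=\lfloor N(\tau)\rfloor+1,
\]
where $N$ is the agent's bound on MDPs. As $N(\tau)=o(\tau)$, we have $K\eta\to0$
for $\eta\to0$. Fix $\eta$ so small that $K\eta\le0.001$ and $\eta H<\eps$.

{\em (b) Long waits are rare.} By Lemma~\ref{lem:twin}, $K$ waits in the twin are
more than $N(\tau)$ mistakes. So the expression in Lemma~\ref{lem:same} is at most
$\delta$ for every $u\in[\frac12,1]$. We average over $u$. For $1\le d\le n$,
\[
  2\int_{1/2}^1\nu_{n,u}(d)\,du~\ge~\int_0^1\nu_{n,u}(d)\,du
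  ~=~\frac{n}{(n+d)(n+d+1)}~\ge~\frac1{6n}.
\]
The first inequality holds because $u^n(1-u)^d\ge(1-u)^nu^d$ for $u\ge\frac12$.
Therefore
\begin{equation}\label{eq:rare}
  \E\Big[\frac1{c_k}\sum_{d=1}^{c_k}\ind{T_d\le\tau}\ind{E_d^K}\Big]~\le~12\,\delta .
\end{equation}
Here and below such an average is read as 0 if $c_k\in\{0,\infty\}$.

{\em (c) Most sojourns end with a jump.} Let
\[
  F~:=~\frac1{c_k}\sum_{d=1}^{c_k}\ind{T_d\le\tau\text{ and sojourn $d$ contains no jump}}.
\]
If sojourn $d$ contains no jump and $E_d^K$ fails, then one of its first $K-1$
waits has led to $z_k$. Given the run up to $T_d$, this has probability at most
$K\eta$. With \eqref{eq:rare} we get $\E F\le12\delta+K\eta\le0.061$.

{\em (d) Many mistakes.} Let $B$ be the event that $c_k\ge1000\Lambda$ and that
the agent makes fewer than $\Lambda$ mistakes in total. On $B$ there are finitely
many stalls, so $c_k\le T_0<\infty$. Let $W$ be the total length of the first $t_0$
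sojourns. Each step at $g$ ends a sojourn with probability at least $\eta$. Hence
$\E W\le t_0/\eta$ and $\Pr[W>100t_0/\eta]\le0.01$.

Suppose that $B$ occurs, $T_0\le t_0$, and $W\le100t_0/\eta$. For $d\le c_k$ we then
have $T_d\le T_0+d+\Lambda+W\le\tau$. Fewer than $\Lambda$ sojourns contain a jump,
so $F\ge0.999$. By Markov's inequality,
\[
  \Pr[B]~\le~0.01+0.01+0.061/0.999~<~\tfrac1{12}.
\]
By Lemma~\ref{lem:growth}, the agent makes at least $\Lambda$ mistakes with
probability at least $\frac13-\frac1{12}=\frac14$.

{\em (e) The size of $\Lambda$.} If $k=\lfloor(S-4)/3\rfloor$, then $S/9\le k\le S/3$
and $1+\ell/S\le1+11\rho\le\rho^2$. So $\Lambda\ge(1+\ell/S)^{S/144}$. Otherwise
$k\ge2^{-26}\ell$, and $\ln\Lambda\ge k\ge2^{-26}S\ln(1+\ell/S)$.
\end{proof}

\paradot{Discussion}
For fixed $\eps$ and $S\approx H$ the bound is $e^{\Omega(H)}$. For $S\ge\ell$ it is
$(1/\eps)^{\Omega(H)}$. The hard environment has deterministic rewards and a
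constant $V^*$, and the reduction has no approximation error. The agent may even
be told the value of $k$ and the whole shape of the construction.

There is no conflict with \cite[Thms.~7 and~12]{Hut14}. The surrogate has the
right optimal values, and its frequently visited rows are estimated well. But
its value at $g$ depends on the rows of $x$, which has been visited only $c_0$
times. In a true MDP an agent would go there and settle the matter. In the
staircase every attempt fails. The order of the data reveals this quickly,
whereas the table needs about $c_k$ failures to outweigh the $c_k$ old descents.

\section{A Matching Counting Agent}\label{sec:upper}

Counting agents can learn under every exact reduction, with no ergodicity
assumption, at about the cost given by Theorem~\ref{thm:lower}. Our agent combines
the balanced wandering of \cite{KS02} with the optimism of \cite{BT02}.

\paradot{The agent}
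Put $\alpha:=\eps/(6H^2)$, $\beta:=\alpha/(2HS)$, $L:=\lceil H\ln(6H/\eps)\rceil$, and
\[
  m:=\Big\lceil\frac1{\beta^2}\ln\frac{8S^2A}{\beta^2\delta}\Big\rceil,\qquad
  M:=\Big\lceil\frac{6HSm}{\eps}\Big(1+\frac{2eAL}{S}\Big)^{S}\Big\rceil .
\]
A pair is {\em known} if $n(sa)\ge m$. Let $\hat q$ and $\hat v(s)=\max_a\hat q(s,a)$
be the unique solution of
\[
  \hat q(s,a)=\begin{cases}
  \sum_{s'r'}\hat p(s'r'|sa)[r'+\g\hat v(s')] & \text{if $(s,a)$ is known,}\\
  H & \text{otherwise.}\end{cases}
\]
If some action has been tried fewer than $M$ times in the current state, the
agent takes a least tried one. Otherwise it takes a {\em greedy} step, which
maximizes $\hat q$. At most $SAM$ steps are not greedy.

\begin{theorem}[Exponential suffices]\label{thm:upper}
For this counting agent the following holds.\\
(i) In every environment with an exact reduction, starting without data, it
makes at most $SAM$ mistakes with probability at least $1-\delta$.\\
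(ii) It is off-policy PAC.
\end{theorem}

\begin{proof}
Sum \eqref{eq:azuma} over $n\ge m$. For a given sequence, the probability of a
deviation above $\beta$ at any $n\ge m$ is at most
\begin{equation}\label{eq:unif}
  2\beta^{-2}e^{-2m\beta^2}~\le~\delta/(4S^2A).
\end{equation}

{\bf(i)} Apply \eqref{eq:unif} to $(r'+\g V^*(s'))/H$ along the visits of each pair.
By \eqref{eq:bell}, with probability at least $1-\delta$, at all times and for all
known pairs,
\[
  \Big|\sum_{s'r'}\hat p(s'r'|sa)[r'+\g V^*(s')]-Q^*(s,a)\Big|~\le~\alpha .
\]
We show that then no greedy step is a mistake. Fix such a step and its table, and
call the current state $s^\circ$.

{\em (a) Reduction to an escape probability.} Let
$\zeta(s):=\max_a|\hat q(s,a)-Q^*(s,a)|$, attained at $a=\sigma(s)$. Let $\cU$ be the
set of states with an unknown action. Consider the Markov chain that starts at
$s^\circ$, has kernel $\Gamma(s,s'):=\hat p(s'|s\sigma(s))$ for $s\notin\cU$, and is
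killed after its first visit to $\cU$, at time $T$. Outside $\cU$ we have
$\zeta\le\alpha+\g\Gamma\zeta$, and everywhere $\zeta\le H$. Hence
\begin{equation}\label{eq:escape}
  \zeta(s^\circ)~\le~\alpha H+H\,\E\g^T~\le~\tfrac\eps6+\tfrac\eps6+H\Pr[T\le L].
\end{equation}

{\em (b) Short paths.} The table comes from a single trajectory, so at most
$n(s')+1$ of its transitions enter $s'$. If $n(sa)<M$, the actions at $s$ have so
far been taken in rotation, so $n(s)+1\le A(n(sa)+1)$. Let $\mu_j$ be the
(defective) law of the chain at time $j$. We claim that
\[
  \mu_j(s)~\le~(2A)^j\,n(s\sigma(s))/M\qquad\text{for all }s\notin\cU .
\]
This holds for $j=0$, since all counts at $s^\circ$ are at least $M$. If it holds
for $j$, then summing over the transitions into $s'$ gives
\[
  \mu_{j+1}(s')~\le~(2A)^j\,(n(s')+1)/M\qquad\text{for all }s'.
\]
For $s'\notin\cU$ either $n(s'\sigma(s'))\ge M$ or $n(s')+1\le2A\,n(s'\sigma(s'))$. In
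both cases the claim follows for $j+1$. For $s'\in\cU$ we have $n(s')+1\le Am$.
Therefore $\mu_j(\cU)\le(2A)^jSm/M$ for all $j\ge1$.

{\em (c) Erasing loops.} Suppose $T\le L$. Put $x_0:=s^\circ$. Let $t_i$ be the time of
the last visit to $x_{i-1}$, and $x_i$ the state entered next, until $x_j\in\cU$.
The $x_i$ are distinct, so $j\le S$, and $0\le t_1<\ldots<t_j<L$. For fixed times and
states, the probability of a move from $x_{i-1}$ to $x_i$ at time $t_i$ for all $i$ is
at most $\prod_i\Gamma(x_{i-1},x_i)$. The sum of these products over the states is at
most $\mu_j(\cU)$. Thus
\[
  \Pr[T\le L]~\le~\sum_{j=1}^S\binom Lj\mu_j(\cU)
  ~\le~\frac{Sm}M\sum_{j=0}^S\frac{(2AL)^j}{j!}
  ~\le~\frac{Sm}M\Big(1+\frac{2eAL}S\Big)^S~\le~\frac\eps{6H},
\]
where we used $\binom Sj\ge(S/e)^j/j!$. By \eqref{eq:escape}, the gap of the greedy
action is at most $2\zeta(s^\circ)\le\eps$.

{\bf(ii)} Fix an MDP $p$ and a collector. Apply \eqref{eq:unif} to the reward and to
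the $S$ next-state indicators of each pair. With probability at least $1-\delta/2$,
the following holds at all times: for every known pair and every $v\in[0,H]^\cS$,
the means of $r'+\g v(s')$ under $\hat p$ and $p$ differ by at most
$\beta+SH\beta\le\alpha$. We stop the process when this first fails.

Let $\cK$ be the set of known pairs. Define $q_\cK,v_\cK$ like $\hat q,\hat v$, but with
$p$ in place of $\hat p$. Then $|\hat q-q_\cK|\le\alpha H$, and
$\chi:=v_\cK-v^*$ lies in $[0,H]$. A greedy step uses a known pair, so it leaves
$\cK$ unchanged. Writing $\E_t$ for the expectation over its outcome,
\[
  \Delta_t+\chi(s_t)~=~v_\cK(s_t)-q^*(s_t,a_t)~\le~2\alpha H+\g\,\E_t\chi(s_{t+1}).
\]
Let $f:=(\chi-\frac\eps2)_+$. Since $2\alpha H\le(1-\g)\frac\eps2$, we obtain
$\Delta_t+\chi(s_t)-\frac\eps2\le\E_tf(s_{t+1})$. Considering the cases
$\chi(s_t)\ge\frac\eps2$ and $\chi(s_t)<\frac\eps2$ separately gives
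\[
  (\Delta_t-\tfrac\eps2)_+~\le~\E_tf(s_{t+1})-f(s_t).
\]
Each of the at most $SAM$ other steps changes the current value of $f$ by at most
$H$, even if it changes $\cK$. By telescoping, the expected number of greedy
mistakes before stopping is at most $2H(1+SAM)/\eps$. By Markov's inequality, the
constant function $N:=SAM+4H(1+SAM)/(\eps\delta)$ has the required property.
\end{proof}

If $\eps\le\min\{\frac16,1-\g\}$, then $L\le4\ell$, and so
$(1+2eAL/S)^S\le(1+\ell/S)^{8eAS}$. The two bounds therefore meet.

\begin{corollary}[Price of counting]\label{cor:tight}
Fix $A\ge2$, and assume $\eps\le1-\g$ and the conditions of Theorem~\ref{thm:lower}.
The smallest mistake bound that an off-policy PAC counting agent can guarantee,
with probability $1-\delta$ and for all exact reductions to $S$ states, is
$(1+\ell/S)^{\Theta(S)}$, up to a factor polynomial in $S$, $H$, $1/\eps$ and
$\ln(1/\delta)$.
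\end{corollary}

\section{Using the Order of the Data}\label{sec:order}

It remains to show that the exponential cost is due to counting, and not to the
off-policy condition. We use a variant of Delayed Q-learning \cite{SLW06} that
also tracks its own error, in the spirit of \cite{DLWB19}. It is not told which
transitions came from a collector.

\paradot{The agent}
Let $\alpha:=\eps/(4H)$ and $m_j:=\lceil(H/\alpha)^2\ln(4SAj^2/\delta)\rceil$. Each pair has
an upper estimate $U(s,a)$ and a width $W(s,a)$, both initially $H$. It is
{\em active} while $W(s,a)>\eps$. The agent always plays a maximizer of
$U(s,\cdot)$, with a fixed rule for ties.

It processes the list in order, and ignores transitions of inactive pairs. For a
transition $(s,a,r',s')$ of an active pair, let $a'$ be the action it would now
play at $s'$. It adds the two numbers
\[
  r'+\g U(s',a')\qquad\text{and}\qquad\g W(s',a')
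\]
to the current batch of $(s,a)$. The $j$-th batch of a pair ends after $m_j$
transitions. Then $U(s,a)$ is replaced by the mean of the first numbers plus
$\alpha$, and $W(s,a)$ by the mean of the second numbers plus $2\alpha$.

\begin{theorem}[Order is polynomial]\label{thm:order}
With probability at least $1-\delta$ this agent makes at most
\[
  O\Big(\frac{SAH^6}{\eps^3}\ln\frac{SAH(\tau+2)}{\eps\delta}\Big)
\]
mistakes. This holds with $\tau=0$ for every exact reduction, and for every MDP and
every collector with at most $\tau$ draws. In particular the agent is off-policy PAC.
\end{theorem}

\begin{proof}
{\em (a) Only active pairs cause mistakes.} In both settings, every transition in
the list satisfies \eqref{eq:bell}. By \eqref{eq:azuma} and a union bound, with
probability at least $1-\delta$ the mean of $r'+\g V^*(s')$ over every complete batch
is within $\alpha$ of $Q^*(s,a)$. On this event
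\[
  U-W~\le~Q^*~\le~U
\]
holds at all times. It holds initially. While it holds, we have
$U(s',a')-W(s',a')\le V^*(s')\le U(s',a')$, so each update preserves it. For the
action played we get $\Delta_t\le U(s_t,a_t)-Q^*(s_t,a_t)\le W(s_t,a_t)$.

{\em (b) Few steps use active pairs.} Note that $0\le W\le H$ always. Consider any
finite initial segment of the agent's own steps, of which $n$ use an active pair.
All batches involved have size at most $\bar m:=m_{\tau+n}$. Using the values of $W$
before step $t$ is processed, let
\[
  X_t:=(W(s_t,a_t)-\eps)_+,\qquad Z_t:=\g W(s_{t+1},a')+2\alpha-\eps .
\]
On inactive steps $X_t=0$. All sums below run over the active steps of the segment.

Fix a pair, and let $j_0,\ldots,j_1$ be its batches that meet the segment. For
$j_0<j<j_1$, the value of $X_t$ in batch $j+1$ equals the mean of $Z_t$ over batch $j$.
So the sum of $X_t$ over batch $j+1$ exceeds the sum of $Z_t$ over batch $j$ by at most
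$H(m_{j+1}-m_j)$. Batches $j_0$ and $j_0+1$ contribute at most $2H\bar m$ to $\sum X_t$.
Batches $j_0$ and $j_1$ contribute at least $-2H\bar m$ to $\sum Z_t$. Summing over pairs,
\begin{equation}\label{eq:XZ}
  \textstyle\sum X_t~\le~\sum Z_t+5SAH\bar m .
\end{equation}
Next, $Z_t\le(W(s_{t+1},a')-\eps)_+-\eps/(2H)$. The first term equals $X_{t+1}$ unless
a batch ends at step $t$, and is always at most $H$. At most $SA+n/m_1$ batches end
in the segment, and $\sum X_{t+1}\le\sum X_t+H$. Hence
\[
  \textstyle\sum Z_t~\le~\sum X_t+H+H(SA+n/m_1)-n\eps/(2H).
\]
Add this to \eqref{eq:XZ} and use $H/m_1\le\eps/(4H)$. We get
$n\le28SAH^2m_{\tau+n}/\eps$. Solving for $n$ gives the stated bound, uniformly in the
length of the segment.
\end{proof}

\section{Discussion}\label{sec:disc}

\paradot{Summary}
A reduction that preserves $Q^*$ keeps enough information for planning and for
efficient learning. The frequency estimate of its surrogate MDP does not keep
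enough for efficient learning. Every off-policy PAC agent built on the counts
makes $(1+\ell/S)^{\Omega(S)}$ mistakes in the worst case, and undirected exploration
achieves this order. Reading the transitions in order removes the exponential
cost. Thus a model-free learner can be exponentially better than every such
model-based one, in contrast to their similar sample complexity in MDPs \cite{KS99}.

\paradot{Outlook}
Several questions remain open.

\blob The off-policy condition prevents an agent from using its own action counts
as a private notebook, since a collector can reproduce the notes. We do not know
whether Theorem~\ref{thm:lower} holds without it, or with collectors that must
follow a single trajectory.

\blob Theorem~\ref{thm:lower} does not cover agents that also keep an old copy of the
table. Theorem~\ref{thm:ucrl} shows that the usual doubling schedule is no remedy.
How does the number of mistakes depend on how often the table is copied or reset?

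\blob Our bounds meet for a fixed number of actions. The correct dependence on $A$
is not known.

\blob In the staircase, routes close for good. It would be useful to have conditions
on the drift of the reduced process, weaker than being nearly Markov, under which
counting is efficient.

\appendix
\section{List of Notation}\label{app:not}

\begin{tabbing}
\hspace{0.2\textwidth}\=\kill
{\bf General}\\[0.5ex]
$\ind{\cdot}$, $(x)_+$ \> indicator of an event, $\max\{x,0\}$\\
$\cS,\cA,S,A$ \> states, actions, and their numbers\\
$\g,H,\ell$ \> discount factor, $1/(1-\g)$, $H\ln(1/\eps)$\\
$P,\phi$ \> environment, map from histories to states\\
$V^*,Q^*;\ v^*,q^*$ \> optimal values of $P$; of an MDP $p$\\
$\Delta_t$ \> gap of the action at step $t$; a mistake if above $\eps$\\
$n(sas'r'),\hat p$ \> table of counts, frequency estimate\\
$\tau,N(\tau)$ \> bound on the collector's draws, mistake bound on MDPs\\[1.5ex]
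{\bf Lower bound}\\[0.5ex]
$P_b,\ p_{b,u}$ \> staircase, Markov twin\\
$k,\rho,b$ \> number of levels, growth parameter, hidden bits\\
$\oplus,x,g$ \> treasure, bottom, gate\\
$y_i,w_i^a,z_i$ \> fork, its two branches, the branch $w_i^{b_i}$\\
$c_i$ \> number of descents from $z_i$ in the staircase\\
$T_d,E_d^K$ \> start of sojourn $d$, event that it begins with $K$ waits\\[1.5ex]
{\bf Upper bounds}\\[0.5ex]
$m,M$ \> count for being known, count for ending rotation\\
$U,W,m_j$ \> upper estimate, width, size of batch $j$ (Section~\ref{sec:order})
\end{tabbing}

\end{document}
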